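# Sharp Order of the Loading Limit for Global Boundedness of Lossless Radial Microgrids with Identical Droop and Secondary Loops

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heidari, Seron and Braslavsky certified ultimate boundedness of lossless droop controlled microgrids with secondary loops, for initial states in a region and under a condition on the power injections. We ask how far these restrictions can be relaxed on radial networks with constant voltages and identical controllers. For any fixed gains we show that (i) with $n\ge30$ buses and diameter $D\ge6$, the worst-case line loading below which all phase differences stay bounded, from every initial state, has exact order $1/\sqrt{nD}$, and (ii) for large $n$, some path with loading $O(n^{-2/3})$ has unbounded phase differences even from the flat start. In contrast, a stable equilibrium exists at every loading below one. The examples use specially chosen line strengths and injections, and their running solutions are not claimed to be attracting.

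## I. Introduction

Inverters in an islanded microgrid share load through frequency droop. A secondary loop reduces the resulting frequency offset, and a local leaky integrator does so without communication. Regulating the average frequency does not, however, prevent the inverters from drifting apart in phase.

Heidari, Seron and Braslavsky [1] analyse this architecture in modal coordinates. Under a contractivity condition on the injections, they obtain ultimate bounds for trajectories that start in a box centred at the origin; see also [2]. Weitenberg et al. [3] prove local exponential stability and restricted input-to-state stability for leaky integrators in a swing model. On a radial network, a stable equilibrium exists whenever the *loading*, the largest ratio of steady line flow to line capacity, is below one [4]. One might hope that some fixed fraction of this limit ensures boundedness globally, or at least from the origin.

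Sufficient conditions of a global kind are known. Periodic Lyapunov functions provide them for pendulum-like systems [5], [6], and Schiffer, Efimov and Ortega [7] obtain almost global synchronisation of radial droop controlled microgrids. The closest negative results known to us concern hysteresis in Kuramoto stars [8], [9]. In our terms, these give drifting solutions under primary control at loading of order $n^{-1/2}$.

In this paper we determine the worst-case order for the model of [1], which has lossless lines, constant voltages and identical gains. Our first contribution is a convergence condition of order $1/\sqrt{nD}$ for trees with $n$ buses and diameter $D$, with a constant depending on the gains. It combines the classical Bakaev–Guzh procedure [5], [6] with a flow inequality.

The main contribution is a matching construction for all gains, $n\ge30$ and $D\ge6$. On a path it gives perpetual phase slipping at loading $O(1/n)$. A variant on long paths slips from the origin at loading $O(n^{-2/3})$, which limits regional certificates as well. The construction uses time reversibility, familiar in oscillator arrays from [10], [11], and Fenichel's invariant manifold theorem [12].

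*Notation and Definitions:* The vector of ones is $\mathbf 1$, and $\|\cdot\|$ is the Euclidean or spectral norm. Scalar functions, absolute values and inequalities act componentwise. The network is a tree with incidence matrix $B$ and line strengths $a_l>0$. We write $Y=\operatorname{diag}(a_l)$, and $0=\mu_1<\mu_2\le\dots\le\mu_n$ for the eigenvalues of $BYB^T$.

## II. Radial Droop Control Model

The closed loop of [1] is
$$d\dot\theta=P^*-BY\sin\phi-p,\qquad k\dot p=\dot\theta-\epsilon p,\qquad \phi=B^T\theta, \tag{1}$$
with $\theta,p\in\mathbb R^n$, constant injections $P^*$ and gains $d,k,\epsilon>0$. Put $e=1+\epsilon d$. On a tree there is a unique decomposition
$$P^*=\bar P\mathbf 1+BYs,$$
and the loading is $\rho=\|s\|_\infty$. Subtracting $\epsilon\bar Pt/e$ from each $\theta_i$ and $\bar P/e$ from each $p_i$, we may assume $\bar P=0$.

Define
$$F=Y(\sin\phi-s),\qquad q=d\dot\theta+p=-BF,\qquad y=\theta-(k/e)p .$$
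Direct differentiation gives
$$\dot y=(\epsilon/e)q,\qquad kd\,\dot p=q-ep. \tag{2}$$
The energy $E=-\sum_l a_l(\cos\phi_l+s_l\phi_l)+\frac k2\|p\|^2$ satisfies
$$\dot E=-Q,\qquad Q=d\|\dot\theta\|^2+\epsilon\|p\|^2. \tag{3}$$

Since $q$ is bounded, so is $p$. We therefore call a trajectory *bounded* if $\phi(t)\in\mathbb R^{n-1}$ is bounded for $t\ge0$. This is equivalent to boundedness of the modal state studied in [1]. A *running solution* is an unbounded one for which $(\phi \bmod 2\pi,\,p)$ is periodic. The *flat start* is $\theta(0)=p(0)=0$.

**Remark 2.1.** If $\rho<1$, then $(\phi,p)=(\arcsin s,0)$ is an equilibrium with Hurwitz Jacobian, as in [1, Lemma 3.1]. Indeed, each eigenvalue $\mu$ of the Laplacian with weights $a_l\cos\phi_l>0$ contributes the roots of $dk\lambda^2+(e+k\mu)\lambda+\epsilon\mu$. The only root outside the open left half-plane is the zero root of the common rotation.

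**Remark 2.2.** Meshed networks need not tolerate any mismatch. On a ring of four equal lines, the flows cancel at every bus when $\theta=(\chi,-\chi,\pi+\chi,\pi-\chi)$, a well-known decoupling [13]. For $P^*=\kappa(1,-1,1,-1)$ with any $\kappa\ne0$, the choice $\chi=\epsilon\kappa t/e$, $p=P^*/e$ is an unbounded solution.

## III. Boundedness Analysis

We first show that light loading forces convergence. We then build a running solution for a chain of aggregated buses and transfer it to (1).

### A. Convergence under Light Loading

**Lemma 3.1.** On a tree with $n$ buses and diameter $D$, all $F\in\mathbb R^{n-1}$ and $v\in\mathbb R^n$ satisfy
$$\sum_l|F_l|\,|(B^Tv)_l|\le\sqrt{nD}\,\|BF\|\,\|v\|.$$

*Proof.* Let $\kappa_i$ be the sum of $|F_l|$ over the lines at bus $i$. Each such $F_l$ is, up to sign, the sum of $BF$ over the branch beyond $l$. These branches are disjoint, so $\kappa_i\le\|BF\|_1$.

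The vector $BF$ splits into source–sink pairs of total weight $\|BF\|_1/2$. Routing each pair along its path, of length at most $D$, recovers $F$ because $B$ is injective. Hence $\sum_i\kappa_i=2\|F\|_1\le D\|BF\|_1$, and so $\|\kappa\|^2\le nD\|BF\|^2$. The sum in the statement is at most $\sum_i\kappa_i|v_i|\le\|\kappa\|\|v\|$. ∎

**Theorem 3.2.** Consider (1) on a tree, and suppose that
$$\rho\left(\sqrt{nD}+\min\left\{\frac12\sqrt{\frac{nD}{\epsilon d}},\;k\mu_n\right\}\right)<\frac2\pi. \tag{4}$$
Then $(\phi,p)$ converges to an equilibrium from every initial state.

*Proof.* Following the Bakaev–Guzh procedure, set
$$\nu_l=\frac{2\pi s_l}{\int_0^{2\pi}|\sin x-s_l|\,dx},\qquad W_l(x)=a_l\nu_l\int_0^x|\sin x'-s_l|\,dx'.$$
Then $W_l(x)-a_ls_lx$ is periodic. The denominator is at least $\int_0^\pi(\sin x-s_l)\,dx-\int_\pi^{2\pi}(\sin x-s_l)\,dx=4$, so $|\nu_l|\le\nu:=\pi\rho/2$. Since $p$ is bounded, both
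$$V_1=E+\sum_lW_l(\phi_l),\qquad V_2=E+\sum_lW_l\big((B^Ty)_l\big)$$
are bounded along each trajectory.

By (3) and Lemma 3.1,
$$\dot V_1\le-Q+\nu\sqrt{nD}\,\|q\|\|\dot\theta\|\le-Q+\nu\sqrt{nD}\Big(1+\frac1{2\sqrt{\epsilon d}}\Big)Q .$$
For $V_2$, note that $a_l|\sin(B^Ty)_l-s_l|\le|F_l|+(k/e)a_l|(B^Tp)_l|$. Also $\|q\|^2\le eQ/\epsilon$ and $\|p\|^2\le Q/\epsilon$. Using (2),
$$\dot V_2\le-Q+\frac{\nu\epsilon}{e}\Big(\sqrt{nD}\,\|q\|^2+\frac{k\mu_n}{e}\|p\|\|q\|\Big)\le-Q+\nu\big(\sqrt{nD}+k\mu_n\big)Q .$$

Under (4), one of these inequalities makes $Q$ integrable. Its derivative is bounded, so $Q\to0$ by Barbalat's lemma. Thus $p\to0$, $q\to0$ and $F\to0$. The zeros of $\sin x-s_l$ are isolated, so each $\phi_l$ converges. ∎

### B. Running Solutions of a Reduced Chain

The idea is to let many small groups of buses rotate in alternating directions between two large groups. Nearly the same oscillating power passes through all of them. They therefore share the work of driving the large groups, and each needs very little injected power.

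**Assumption 3.3.** The integer $N\ge4$ is even. The positive integers $m_0,\dots,m_N$ sum to $n$ and satisfy
$$m_0,m_N\ge n/3,\qquad m_1=m_{N-1}=1,\qquad m_i=2\ \text{ for all other odd } i.$$

Put $\gamma=(nN)^{-1/2}$. For $x\in\mathbb R^N$, let $(Cx)_i=x_i-x_{i+1}$ for $0\le i\le N$, where $x_0=x_{N+1}=0$. Define the positive definite matrix $M=C^T\operatorname{diag}(1/m_i)\,C$. The reduced chain is
$$\dot x=M(f-A\sin x),\qquad A=\operatorname{diag}(\alpha), \tag{5}$$
with strengths $\alpha$ and steady flows $f$ to be chosen. From $m_i\ge1$ and the Cauchy–Schwarz inequality,
$$\|M\|\le4,\qquad \|M^{1/2}x\|\le\|Cx\|_1,\qquad 2\|x\|_\infty\le\|Cx\|_1\le\sqrt n\,\|M^{1/2}x\|. \tag{6}$$

Let $\omega_i=\sin(i\pi/2)$ and $\sigma=C^T\omega=(1,-1,-1,1,1,\dots)^T$. Let $h$ be $\sigma$ with its first and last entries replaced by zero. Then $Ch$ equals $\omega_i$ at $i=0,1,N-1,N$ and $2\omega_i$ elsewhere. By Assumption 3.3 this says $(Ch)_i=m_i\omega_i$, so
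$$Mh=\sigma. \tag{7}$$

**Lemma 3.4** (*Line strengths*). There are a unimodal sequence $\alpha\in[\frac12,1]^N$ and a number $0<c\le12\gamma^2$ such that $g=M\alpha$ satisfies
$$g_1=g_N=0,\qquad \alpha_jg_j=c\quad(1<j<N). \tag{8}$$

*Proof.* The function $\frac12\alpha^TM\alpha-\sum_{1<j<N}\log\alpha_j$ attains its minimum on the open set $\{\alpha_2,\dots,\alpha_{N-1}>0\}$. The minimiser satisfies (8) with $c=1$. Rescale it so that $\max_j\alpha_j=1$.

Place the value $\alpha_j$ at the point $m_0+\dots+m_{j-1}\in[n/3,2n/3]$, and the value zero at $0$ and $n$. The linear interpolant loses slope $g_j\ge0$ at the $j$th point, so it is concave. This gives unimodality and $\alpha_j\ge\frac12$. Finally,
$$\frac N2c\le(N-2)c\le\sum_jg_j=\frac{\alpha_1}{m_0}+\frac{\alpha_N}{m_N}\le\frac6n.\qquad∎$$

With these strengths, the plane through $\frac\pi2\mathbf 1$ spanned by $\sigma$ and $g$ is almost invariant. The motion on it is described by
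$$\dot\psi=49\gamma+c\eta\sin\psi,\qquad\dot\eta=-\cos\psi,\qquad\psi(0)=\eta(0)=0. \tag{9}$$

**Lemma 3.5** (*Approximate solution*). There is $\tau\le1/(15\gamma)$ such that $\psi$ increases from $0$ to $\pi$ on $[0,\tau]$, with $\psi(\tau-t)=\pi-\psi(t)$, $\eta(\tau)=0$ and $\|g\eta\|_\infty\le\gamma/2$. On this interval $\tilde x=\frac\pi2\mathbf 1+\sigma\psi+g\eta$ satisfies
$$\dot{\tilde x}=M(49\gamma h-A\sin\tilde x)+Mr,\qquad\|M^{1/2}r\|\le\gamma^2/4. \tag{10}$$

*Proof.* While $\psi\le\pi/2$ and $\dot\psi\ge48\gamma$, integrating $d\eta/d\psi$ gives $|\eta|\le1/(48\gamma)$. Then $c|\eta|\le\gamma/4$, which keeps $\dot\psi$ strictly above $48\gamma$. Hence $\psi$ reaches $\pi/2$ at a time $\tau/2\le\pi/(96\gamma)$.

The pair $(\pi-\psi(\tau-t),\eta(\tau-t))$ solves the same differential equations and agrees with $(\psi,\eta)$ at $\tau/2$, so the two coincide. Together with $0\le g_j\le2c$, this proves the first assertions.

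By (8), $\sigma_j\alpha_jg_j=ch_j$. Taylor expansion of $\sin\tilde x_j=\cos(\sigma_j\psi+g_j\eta)$ gives
$$A\sin\tilde x=\alpha\cos\psi-c\,h\,\eta\sin\psi+r,\qquad r_j=-\tfrac12\alpha_jg_j^2\eta^2\cos\psi+r_j',$$
with $|r_j'|\le(\gamma/2)^3/6$. Applying $M$ and using (7) and (9) yields the identity in (10).

The sequence $\alpha_jg_j^2$ vanishes at $j=1,N$ and equals $c^2/\alpha_j$ otherwise. By Lemma 3.4 its total variation is at most $(2+1+1+2)c^2$. Since $\sqrt N\gamma\le1$, (6) gives
$$\|M^{1/2}r\|\le3c^2\eta^2+\frac{\sqrt N\gamma^3}{24}\le\Big(\frac3{16}+\frac1{24}\Big)\gamma^2<\frac{\gamma^2}4.\qquad∎$$

Errors in an initial value problem can grow exponentially over the long time $\tau$. We avoid this growth by fixing both endpoints and treating the constant injections as unknowns.

**Lemma 3.6** (*Boundary value estimate*). Let $H$ be a symmetric $N\times N$ matrix. Let $\beta\ge0$ be continuous on $[0,\tau]$, symmetric about $\tau/2$ and nondecreasing on $[0,\tau/2]$. For each continuous $v$ there is a unique pair $(z,w)$, with $w$ constant, such that
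$$\dot z=\beta(t)Hz+w+v(t),\qquad z(0)=z(\tau)=0 .$$
It depends linearly on $v$ and satisfies $\sup\|z\|\le\tau\sup\|v\|$ and $\|w\|\le\sqrt N\sup\|v\|$.

*Proof.* Diagonalise $H$ orthogonally and consider one eigenvalue $\lambda$. Replacing $z(t)$ by $-z(\tau-t)$ reverses the sign of $\lambda$, so assume $\lambda\le0$. Put $\kappa(t)=\exp(|\lambda|\int_0^t\beta)$ and $I(t)=\int_0^t\kappa$. The unique scalar solution is
$$w=-\frac{\int_0^\tau\kappa v}{I(\tau)},\qquad z(t)=\int_0^\tau K(t,t')v(t')\,dt',\qquad K=\frac{\kappa(t')}{\kappa(t)}\Big(1_{\{t'<t\}}-\frac{I(t)}{I(\tau)}\Big).$$
Each component of $-w$ is an average of a component of $v$, which proves the bound on $w$.

For $t'<t$ we have $0\le K\le1$. For $t'\ge t$, observe that
$$\frac{I(t)}{\kappa(t)}=\int_0^t\exp\Big(-|\lambda|\int_{t-u}^t\beta\Big)\,du\le\frac{I(\tau)}{\kappa(\tau)},$$
because, among intervals of length $u$, the integral of $\beta$ is least on $[\tau-u,\tau]$. As $\kappa(t')\le\kappa(\tau)$, again $|K|\le1$. The diagonal matrix kernel thus has norm at most one, which proves the bound on $z$. ∎

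Let $\varphi(t;f)$ solve (5) from $\frac\pi2\mathbf 1$, and define
$$J(f)=\varphi(2\tau;f)-\tfrac\pi2\mathbf 1-2\pi\sigma .$$

**Lemma 3.7** (*Exact solution*). There is $f^0$ with $\|f^0\|_\infty<50\gamma$ such that $J(f^0)=0$ and the Jacobian $J'(f^0)$ is invertible.

*Proof.* Substitute $x=\tilde x+M^{1/2}z$ and $f=49\gamma h+M^{-1/2}w$. Take $\beta=\sin\psi$ and $H=M^{1/2}A\operatorname{diag}(\sigma)M^{1/2}$. By (10), equation (5) becomes $\dot z=\beta Hz+w+G(t,z)$, where
$$G=-M^{1/2}r-M^{1/2}A(\sin x-\sin\tilde x)-\beta Hz,$$
$$\partial_zG=-M^{1/2}A\operatorname{diag}(\cos x_j+\sigma_j\sin\psi)M^{1/2}.$$
If $\|z\|\le\gamma/4$, then $|x_j-\frac\pi2-\sigma_j\psi|\le\gamma$. Hence $\|\partial_zG\|\le4\gamma$ and $\|G\|\le\frac54\gamma^2$.

Map a continuous function $z$ to the solution given by Lemma 3.6 for $v=G(\cdot,z)$. This map sends the ball $\sup\|z\|\le\gamma/4$ into the ball of radius $\gamma/12$, with Lipschitz constant at most $4\gamma\tau\le4/15$. At its fixed point, (6) gives
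$$\|M^{-1/2}w\|_\infty\le\tfrac12\sqrt{nN}\cdot\tfrac54\gamma^2<\gamma .$$
We obtain $f^0$ with $\|f^0\|_\infty<50\gamma$ at which
$$\Delta(f):=\varphi(\tau;f)-x^\dagger,\qquad x^\dagger=\tfrac\pi2\mathbf 1+\pi\sigma,$$
vanishes.

A vector in the kernel of $\Delta'(f^0)$ gives a variation $(z_1,w_1)$ solving the problem of Lemma 3.6 with $v=\partial_zG\,z_1$. Then $\sup\|z_1\|\le\frac4{15}\sup\|z_1\|$, so $z_1=0$ and $w_1=0$. Thus $\Delta'(f^0)$ is invertible.

Equation (5) is reversible: $\varphi(-t;f)=\pi\mathbf 1-\varphi(t;f)$. Consequently $\varphi(-\tau;f)+2\pi\sigma=x^\dagger-\Delta(f)$. Writing $\Theta_f$ for the time-$\tau$ flow of (5), we get
$$J(f)=\Theta_f\big(x^\dagger+\Delta(f)\big)-\Theta_f\big(x^\dagger-\Delta(f)\big).$$
Therefore $J(f^0)=0$, and $J'(f^0)=2\Theta_{f^0}'(x^\dagger)\Delta'(f^0)$ is invertible. ∎

### C. Model Reduction Property

We now realise (5) with identical inverters. Take trees $\mathcal C_0,\dots,\mathcal C_N$, called *clusters*, with $m_0,\dots,m_N$ buses, and connect them as follows.

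- Each internal line has strength $b=1/(2nk)$ and $s_l=\sin\vartheta_l$, where $|\vartheta_l|<\pi/2$.
- Tie line $j$ joins $\mathcal C_{j-1}$ to $\mathcal C_j$. It has strength $\delta\alpha_j$ and $s_l=f_j/\alpha_j$. Its phase is the angle at its end in $\mathcal C_j$ minus the angle at its other end.

Set $P^*=BYs$. For $0<\delta\le b$ we have $k\mu_n\le1$.

Let $Z_i$ be the mean of $y$ on $\mathcal C_i$. Let $\xi$ collect the internal line phases and $p$, and put $\xi^*=(\vartheta,0)$. The tie phases equal $C^TZ+\Lambda\xi$ for a constant matrix $\Lambda$. With $x=C^TZ+\Lambda\xi^*$, summing (2) over each cluster gives
$$\dot x=\frac{\delta\epsilon}{e}M\Big(f-A\sin\big(x+\Lambda(\xi-\xi^*)\big)\Big),\qquad\dot\xi=\Phi(\xi,\vartheta)+\delta\,\Xi(x,\xi,f,\vartheta). \tag{11}$$
Here $\Phi$ is the vector field of the isolated clusters. By Remark 2.1, it has a Hurwitz Jacobian at its equilibrium $\xi^*$.

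We use the following form of Fenichel's theorem [12, Theorem 9.1]. Consider a smooth system
$$\dot x=\delta X(x,\xi,\lambda),\qquad \dot\xi=\Phi(\xi,\lambda)+\delta\,\Xi(x,\xi,\lambda),$$
which is $2\pi$-periodic in each $x_j$. Suppose $\Phi$ has a smooth family of equilibria $\xi^*(\lambda)$ with Hurwitz Jacobian. For parameters $\lambda$ near $\lambda_0$ and small $\delta\ge0$:

- **(F1)** There is an invariant graph $\xi=\Gamma_\delta(x,\lambda)$, periodic in $x$ and continuous in $(x,\lambda,\delta)$, with $\Gamma_0=\xi^*$.
- **(F2)** Fix $\xi_0$ in the basin of $\xi^*(\lambda_0)$. The solution from $(x,\xi_0)$ is asymptotic to the solution on the graph that starts above a point $\Pi_\delta(x,\lambda)$. This point is continuous in $(x,\lambda,\delta)$, and $\Pi_0(x,\lambda)=x$.

Statement (F2) is the local stable fibration, applied after flowing for a fixed time.

**Lemma 3.8.** Let Assumption 3.3 hold.

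(a) If $\vartheta=0$, then for all small $\delta>0$ there is $f$ with $\|f\|_\infty<50\gamma$ for which (1) has a running solution.

(b) Let $\vartheta$ depend affinely on $\upsilon\in\mathbb R^N$, in such a way that $\Lambda\xi^*=\frac\pi2\mathbf 1+\upsilon$. Suppose that, at $\upsilon=0$, the isolated clusters converge from $\xi=0$ to $\xi^*$. Then there are $\delta>0$, $f$ with $\|f\|_\infty<50\gamma$, and arbitrarily small $\upsilon$, for which the trajectory from the flat start is asymptotic to a running solution.

*Proof.* (a) Start on the graph (F1) above $x=\frac\pi2\mathbf 1$, and put
$$J_\delta=x\big(2\tau e/(\epsilon\delta)\big)-\tfrac\pi2\mathbf 1-2\pi\sigma .$$
This is continuous in $f$. After rescaling time in (11), Gronwall's inequality shows that $J_\delta\to J$ uniformly near $f^0$ as $\delta\to0$.

Fix a sufficiently small closed ball about $f^0$. For small $\delta$, the map $f\mapsto f-J'(f^0)^{-1}J_\delta(f)$ sends this ball into itself. Brouwer's theorem gives a zero of $J_\delta$. Since the graph is periodic, the corresponding solution repeats, and its tie phases advance by $2\pi\sigma$ in each period.

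(b) At the flat start $Z=0$ and $\xi=0$, so $x=\frac\pi2\mathbf 1+\upsilon$. Use the parameters $\lambda=(f,\upsilon)$ and the map
$$\lambda\mapsto\Big(J_\delta(\lambda),\ \Pi_\delta\big(\tfrac\pi2\mathbf 1+\upsilon,\lambda\big)-\tfrac\pi2\mathbf 1\Big).$$
It converges uniformly to $(J(f),\upsilon)$, which has a nondegenerate zero at $(f^0,0)$. As in (a), it has a nearby zero for small $\delta$. The first component gives a running solution, and the second makes the flat trajectory asymptotic to it. ∎

### D. Limits of Ultimate Boundedness

For fixed gains, let $\rho^*(n,D)$ be the infimum of the loadings at which (1) has an unbounded trajectory. The infimum runs over all trees with $n$ buses and diameter $D$, all positive line strengths and all injections.

**Theorem 3.9.** Fix $d,k,\epsilon>0$.

(a) For $n\ge30$ and $6\le D\le n-1$,
$$\frac{2/\pi}{1+1/(2\sqrt{\epsilon d})}\;\frac1{\sqrt{nD}}\;\le\;\rho^*(n,D)\;\le\;\frac{225}{\sqrt{nD}} .$$
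Among networks with $k\mu_n\le\sqrt{nD}$, the infimum lies between $1/(\pi\sqrt{nD})$ and $225/\sqrt{nD}$, whatever the gains.

(b) For all sufficiently large $n$, there is a path with $n$ buses and $\rho\le71\,n^{-2/3}$ whose trajectory from the flat start is unbounded.

*Proof.* (a) The lower bounds follow from Theorem 3.2.

For the upper bound, take $N=2\max\{2,\lceil D/10\rceil\}$ and $m_i=1$ for even $0<i<N$. Arrange the inner clusters as a path. It has $3N/2-3\le0.3n$ buses. Split the other buses as evenly as possible between the end clusters. Each receives at least $0.35n-\frac12\ge n/3$, so Assumption 3.3 holds.

Make each end cluster a path starting at its tie bus, with its remaining buses attached as leaves at the far end. Varying the two depths gives every diameter from $3N/2$ to $n-1$, and this range contains $D$. Since $N\ge D/5$ and $\alpha_j\ge\frac12$, Lemma 3.8(a) gives a running solution with $k\mu_n\le1$ and
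$$\rho<100\gamma\le100\sqrt5/\sqrt{nD}<225/\sqrt{nD}.$$

(b) Take $N=2\lceil n^{1/3}\rceil$ and $m_i=\lfloor n^{2/3}/4\rfloor$ for even $0<i<N$. The inner clusters contain at most $n/4+2n^{1/3}$ buses. Splitting the rest evenly satisfies Assumption 3.3 for large $n$. Let the clusters be consecutive segments of a path.

Define a phase profile that vanishes on the odd clusters. On an even cluster $\mathcal C_i$, let it fall linearly from $\pi/2$ to $-\pi/2$. Then add $\upsilon_i$ at the first bus, $\upsilon_{i+1}-\upsilon_i$ at the second, and $-\upsilon_{i+1}$ at the last, where $\upsilon_0=\upsilon_{N+1}=0$. Let $\vartheta$ be the internal line phases of this profile. The profile has zero mean on every cluster and tie phases $\frac\pi2\mathbf 1+\upsilon$. Hence $\Lambda\xi^*=\frac\pi2\mathbf 1+\upsilon$.

We check the basin hypothesis of Lemma 3.8(b) at $\upsilon=0$. Odd clusters start at equilibrium. In an isolated even cluster, $\|\vartheta\|^2=\pi^2/(m_i-1)\le1/16$ for large $n$. On the ball $\|\phi-\vartheta\|\le\frac12$ all line cosines lie in $[\frac12,1]$. The energy above its equilibrium value is therefore at most $b/32$ at the flat start, and at least $b/16$ on the boundary of the ball. By (3) and LaSalle's principle, the trajectory stays inside and converges to the only equilibrium there, $(\vartheta,0)$.

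Lemma 3.8(b) now applies. The tie loadings are below $100\gamma\le(100/\sqrt2)\,n^{-2/3}<71\,n^{-2/3}$. The internal loadings are below $13\,n^{-2/3}$ for large $n$ and small $\upsilon$. ∎

**Remark 3.10.** Every region certified in [1] contains the flat start. By part (b), any sound certificate with this property must reject some paths of loading at most $71\,n^{-2/3}$, whatever coordinates or Lyapunov functions it uses.

## IV. Example

We show that a running solution can coexist with a valid certificate from [1]. Take $N=4$, cluster sizes $(m,1,1,1,m)$ with $n=2m+3$, and $\vartheta=0$, on a path. Lemma 3.4 has the explicit solution
$$\alpha=\Big(\frac m{m+1},1,1,\frac m{m+1}\Big),\qquad c=\frac1{m+1}.$$
In the running solution of Lemma 3.8(a), the buses $\mathcal C_1$ and $\mathcal C_3$ rotate in opposite directions relative to the rest.

Let $u_i$, $i\ge2$, be orthonormal Laplacian eigenvectors, and let $R_i=\sqrt{4\mu_ik+(e-\mu_ik)^2}$. Give both modal coordinates belonging to $u_i$ the half-width $\zeta_i>0$. The contractivity hypothesis of [1, Theorem 3.9] then reads
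$$R_i\zeta_i>\frac16|u_i^TBY|\Big(\sum_{j\ge2}|B^Tu_j|\frac{R_j\zeta_j}{\mu_j}\Big)^3+|u_i^TP^*|,\qquad i\ge2 .$$
Let $U$ be the orthogonal matrix with columns $Y^{1/2}B^Tu_i/\sqrt{\mu_i}$, and put $v_i=R_i\zeta_i/\sqrt{\mu_i}$. The hypothesis becomes
$$v>\tfrac16|U|^TY^{-1}(|U|v)^3+|U^TY^{1/2}s|. \tag{12}$$

In our network $\|Y^{1/2}s\|^2=\delta\sum_jf_j^2/\alpha_j\le S^2$, where $S^2=5000\,\delta/n$. Let $\chi$ be the indicator vector of the tie lines, and choose
$$v=|U^TY^{1/2}s|+(S/N)|U|^T\chi+\delta\mathbf 1 .$$
The rows of $U$ are unit vectors. For small $\delta$ we therefore have $\|v\|\le3S$ and $|U|v\le3S\mathbf 1$. The entries of $\frac16Y^{-1}(|U|v)^3$ are at most $9S^3/\delta=45000\,S/n$ on tie lines, and are $O(\delta^{3/2})$ on internal lines. Thus (12) holds for small $\delta$ once $n\ge45000N$.

Such a path meets the hypothesis of the main theorem of [1] and has an unbounded trajectory. The restriction on initial states in that theorem cannot be removed, even for paths.

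## V. Conclusions

For lossless radial microgrids with constant voltages and fixed identical gains, the worst-case loading limit for global boundedness has order $1/\sqrt{nD}$ when $n\ge30$ and $D\ge6$. On paths it has order $1/n$, and on long paths even the flat start can be unbounded at loading $O(n^{-2/3})$. The constants have not been optimised.

The examples use tuned injections and sufficiently weak tie lines, whose strength we have not quantified. We have not shown that their running solutions attract an open set, so the corresponding limit for almost global convergence is not determined here. Two further questions remain: the exact flat-start order on paths, which lies between $n^{-1}$ and $n^{-2/3}$, and whether the dependence on the gains in (4) can be removed.
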